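# The shelf life of a frozen reference: sharp false-alarm guarantees for conformal drift scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift monitors often rank each new record against one fixed calibration sample and multiply bets on the resulting p-values. The CHOIR crash-severity layer does this, restarts the product monthly, and claims no error rate, because the shared sample makes the p-values dependent. This study determines how long a sample of size $n$ can be reused before Ville's bound $1/b$ on reaching a threshold $b$ fails. For unrestricted bets the answer is about $\sqrt n$ records. For adaptive bets that are monotone in the p-value it is about $n/\sqrt{\log n}$. Over $cn/\sqrt{\log n}$ records, their worst-case false-alarm probability converges to $\Phi(\Phi^{-1}(1/b)+c/\sqrt2)$. Discounting the log score by slightly more than $(\log n)/(2n)$ per record asymptotically restores the bound over an unlimited horizon, and no smaller constant does. The power product used in CHOIR needs no correction until $\log b$ reaches about $0.72\sqrt{n/\log n}$. At the settings of the published Texas audit, its false-alarm probability is below 0.0089 per period, and three triggers in 24 months have probability below 0.0015 under exchangeability.

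## 1. Introduction

A deployed prediction model is commonly monitored by comparing the scores of incoming records with those seen at calibration. In the CHOIR framework of Rafe and Das (2026), each record receives a randomized rank $p_t$ against $n$ frozen scores. The product of the factors $\varepsilon p_t^{\varepsilon-1}$ is restarted every month, and a review starts when it reaches $b$. With independent uniform p-values, Ville's inequality would bound the false-alarm probability by $1/b$. Frozen ranks are dependent, so the authors treat their three observed triggers as exploratory.

The difficulty is real. Every rank carries the same estimation error, and an adaptive bettor can learn that error and profit from it. Learning takes time, however, and a monthly restart limits the time available. The design therefore raises three research questions. RQ1 asks how long a restart period can be before an uncorrected product loses its error rate. RQ2 asks for the least per-record correction when the product is never restarted. RQ3 asks whether the CHOIR product needs any correction.

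There is one contribution for each question. First, Theorem 3.4 bounds the worst case over all adaptive monotone bets in finite samples and identifies its exact limit. Second, Theorem 3.6 finds the critical correction, $(\log n)/(2n)$ per record. Third, Theorem 3.8 gives an infinite-horizon guarantee for the unmodified power product, allows tied scores, and locates the threshold at which Ville's bound fails.

Section 2 reviews earlier work and Section 3 gives the guarantees. Section 4 applies them to the Texas audit. Sections 5 and 6 discuss the results and their limits.

## 2. Related work

### 2.1 Conformal martingales with a fixed reference

Conformal test martingales obtain independent p-values by adding each monitored record to the reference (Vovk et al., 2003). With a fixed reference the p-values are dependent (Bates et al., 2023), and their ranks follow a Pólya urn (Gazin et al., 2024).

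The closest work is Shaer et al. (2026). They show experimentally that uncorrected adaptive betting on frozen ranks inflates false alarms. They restore validity by subtracting a confidence-band penalty from a linear bet. With the Dvoretzky–Kiefer–Wolfowitz band, each record costs order $n^{-1/2}$ per unit of stake. Liu et al. (2026) keep that penalty and improve the choice of bets.

### 2.2 Concave majorants and monotone bets

The faces of the concave majorant of an exchangeable walk behave like the cycles of a random permutation (Spitzer, 1956; Goldie, 1989; Abramson and Pitman, 2011). Groeneboom and Pyke (1983) analyze statistics of this kind for uniform samples. Soloff et al. (2019) derive the harmonic-number risk identity that underlies Lemma 3.3(i). Arnold et al. (2023) bet with monotone density estimates. The change of measure in Theorem 3.4 is an instance of the numéraire construction of Larsson et al. (2025).

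### 2.3 Hedging and boundary crossing

Maximizing the chance of reaching a wealth target is a Neyman–Pearson problem (Föllmer and Leukert, 1999). The extremal strategy below uses the heat-equation hedge of Shafer and Vovk (2001). Theorem 3.8 builds on the Lundberg exponent and the exponential-overshoot calculation of ruin theory (Asmussen and Albrecher, 2010).

### 2.4 The gap

The fixed-reference literature shows that uncorrected products can fail and gives a sufficient repair. To my knowledge, it does not determine when they fail, by how much, or how small a repair can be. A direct comparison with independent p-values certifies only $o(\sqrt n)$ records. The results below extend this to $o(n/\sqrt{\log n})$ for monotone bets and prove that it cannot be extended further.

## 3. Framework and guarantees

Headings mark a statement as *established* if it is known, *specialized* if known arguments are applied to frozen ranks, and *derived* if it is developed here. Lemma 3.3 and the limits in Theorems 3.4 and 3.8 are proved in Appendix A.

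### 3.1 Setup, notation, and standing assumptions

Let $S_1,\dots,S_n$ be the calibration scores and $s_1,s_2,\dots$ the monitored scores. Write $N=n+1$ and $H_N=\sum_{k\le N}1/k$. The frozen p-values are

$$p_t=\frac{\#\{i:S_i>s_t\}+U_t\,(\#\{i:S_i=s_t\}+1)}{N},\tag{1}$$

where the $U_t$ are independent uniform variables.

**Assumption A1 (Exchangeability).** The infinite sequence $S_1,\dots,S_n,s_1,s_2,\dots$ is exchangeable.

**Assumption A2 (No ties).** The scores are almost surely distinct.

A2 can be enforced by giving each record an independent uniform tie-breaking tag. Both assumptions hold throughout unless ties are explicitly allowed.

A *bet* is a probability density $f$ on $[0,1]$. A *strategy* chooses a bet $f_t$ from $p_1,\dots,p_{t-1}$ and has wealth $M_t=\prod_{j\le t}f_j(p_j)$. It is *monotone* if every $f_t$ is nonincreasing. Power products and their mixtures are monotone. Thresholds satisfy $b>1$, and unmarked integrals are over $[0,1]$.

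The $i$th *bin* is $J_i=((i-1)/N,i/N]$. Vectors in $\mathbb R^N$ are identified with step functions on the bins, and $\|\cdot\|$ is the $L^2[0,1]$ norm. The vector $C_t$ counts how many of $p_1,\dots,p_t$ lie in each bin. By de Finetti's theorem, the scores are i.i.d. given a directing law $F$. Put $\mathcal G=\sigma(F,S_1,\dots,S_n)$.

**Lemma 3.1 (Law of frozen ranks; *established*).** Given $\mathcal G$, the $p_t$ are i.i.d. with density $g=ND$, where $D\sim\mathrm{Dirichlet}(1,\dots,1)$. Given $p_1,\dots,p_t$ alone, $p_{t+1}$ has density

$$g_t=\frac{N(1+C_t)}{N+t}.$$

If ties are allowed, the $p_t$ are i.i.d. given $\mathcal G$ with density $g=\mathbb E[g^\ast\mid\mathcal G]$, where $g^\ast$ has the tie-free law.

*Proof.* The $F$-masses of the gaps between calibration scores are uniform spacings, and $g_t$ is the Dirichlet posterior mean. With ties, let $g^\ast$ be the density obtained after tagging the records. Suppose a monitored score has $j$ larger and $k$ equal calibration scores. Averaged over the tags, it falls in bins $j+1,\dots,j+k+1$ with equal probability, which is rule (1). ∎

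### 3.2 The error that a monotone bet can exploit

For $z\in\mathbb R^N$, let $\Pi z$ be the slope of the least concave majorant of $u\mapsto\int_0^uz$. This is the $L^2$ projection of $z$ onto the cone of nonincreasing step functions. The map $\Pi$ is continuous, commutes with positive scaling and with adding constants, and satisfies $\Pi z\ge\min z$. The map $z\mapsto\|\Pi z\|$ is subadditive.

**Lemma 3.2 (Concave majorants; *established*).**

(i) If $\phi\ge0$ is nonincreasing and integrable and $\psi\ge0$, then
$$\int\phi\,\psi(\Pi z)\,z\le\int\phi\,\psi(\Pi z)\,\Pi z .$$
For constant $\phi$ there is equality, and $\psi$ may have either sign.

(ii) If $Z\in\mathbb R^N$ is exchangeable, $\bar Z_k$ is the mean of its first $k$ coordinates, and $\psi\ge0$, then
$$\mathbb E\int\psi(\Pi Z)=\frac1N\sum_{k=1}^N\mathbb E\,\psi(\bar Z_k).$$

(iii) If the coordinates are i.i.d. with mean zero, variance $v$ and fourth moment $m_4$, then $W=N\|\Pi Z\|^2$ has mean $vH_N$ and variance at most $3v^2H_N+2m_4$.

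*Proof.* On each face of the majorant, $\Pi z$ is constant. The integral of $z-\Pi z$ is nonpositive over initial segments of the face and zero over the whole face. There $\phi$ is a mixture of indicators of initial segments, which gives (i).

Theorem 1 of Abramson and Pitman (2011) describes the multiset of coordinates of $\Pi Z$ in law. Split $Z$ into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation, and replace each coordinate by its block mean. The expected number of $k$-cycles is $1/k$, which gives (ii) and the mean in (iii). The expected number of ordered pairs of distinct cycles of lengths $j$ and $k$ is at most $1/(jk)$. Hence

$$\operatorname{Var}W\le\sum_k\frac1k\,\mathbb E(k\bar Z_k^2)^2\le\sum_k\frac1k\Big(3v^2+\frac{m_4}k\Big).\qquad∎$$

Define

$$h=\Pi g,\qquad h_t=\Pi g_t,\qquad \chi=\|h-1\|^2,\qquad\chi_t=\|h_t-1\|^2 .$$

Here $\chi$ measures the part of the calibration error that monotone bets can exploit. The quantity $\chi_t$ measures how much of it is visible after $t$ records.

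**Lemma 3.3 (Size of the exploitable error; *specialized*).**

(i) $\displaystyle \mathbb E\chi_t=\frac{(H_N-1)\,t}{(N+1)(N+t)}$ and $\displaystyle\mathbb E\chi=\frac{H_N-1}{N+1}$.

(ii) $\mathbb E\int(h_t-1)^4\le256\,t/N^2$ for $t\le N$, and $\mathbb E\int|h-1|^3=O(1/N)$.

(iii) $N\chi/\log N\to1$ in probability. If $t/N\to0$ and $t(\log N)^2/N\to\infty$, then $\chi_t/\mathbb E\chi_t\to1$ in $L^1$.

### 3.3 How long a reference lasts

Let $V_N(T,b)$ be the supremum of $\mathbb P(\max_{t\le T}M_t\ge b)$ over monotone strategies. Write $\mathrm{kl}$ for the Bernoulli relative entropy and $\Phi$ for the standard normal distribution function.

**Theorem 3.4 (Shelf life under monotone bets; *derived*).**

**(i) Finite samples.** For all $N$, $T$ and $b$, we have $V_N(T,b)\ge1/b$ and

$$\mathrm{kl}\big(V_N(T,b)\,\big\|\,1/b\big)\le\frac{(H_N-1)\,T(T-1)}{4N(N+1)}.\tag{2}$$

**(ii) Exact limit.** If $b$ is fixed and $T\sqrt{\log N}/N\to c\in[0,\infty]$, then

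$$V_N(T,b)\ \longrightarrow\ \Phi\Big(\Phi^{-1}(1/b)+\frac c{\sqrt2}\Big).$$

*Proof of (i).* Since $p_1$ is uniform, the single bet $b\mathbf 1_{[0,1/b]}$ gives $V_N\ge1/b$.

By Lemma 3.2(i), $g_t/h_t$ is a density, and $\int fg_t/h_t\le1$ for every nonincreasing bet $f$. Let $\mathbb Q$ be the law of $(p_1,\dots,p_T)$ under which $p_{t+1}$ has conditional density $g_t/h_t$. Every monotone wealth process is a $\mathbb Q$-supermartingale. By Ville's inequality, its alarm event $\mathcal A=\{\max_{t\le T}M_t\ge b\}$ satisfies

$$\mathbb Q(\mathcal A)\le1/b,\qquad\text{while}\qquad\frac{d\mathbb P}{d\mathbb Q}=L_T:=\prod_{t=1}^Th_{t-1}(p_t).\tag{3}$$

For $0<m\le1$ and $x\ge m$, we have $x\log x-x+1\le(x-1)^2/(2m)$. Since $h_t\ge N/(N+t)$, Lemmas 3.2(i) and 3.3(i) give

$$\mathbb E\log L_T=\sum_{t<T}\mathbb E\int h_t\log h_t\le\sum_{t<T}\frac{N+t}{2N}\,\mathbb E\chi_t=\frac{(H_N-1)T(T-1)}{4N(N+1)}.$$

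If $\mathbb P(\mathcal A)\ge1/b$, data processing gives

$$\mathrm{kl}(\mathbb P(\mathcal A)\|1/b)\le\mathrm{kl}(\mathbb P(\mathcal A)\|\mathbb Q(\mathcal A))\le\mathbb E\log L_T .$$

Taking the supremum over strategies proves (2). ∎

The next result shows that the long horizon depends on restricting the bets.

**Proposition 3.5 (Unrestricted bets; *specialized*).** Every strategy has $\mathbb P(\max_{t\le T}M_t\ge b)\le1/b+T^2/N$. If $b$ is fixed and $T/\sqrt N\to\infty$, there are strategies for which this probability tends to one.

*Proof.* On sequences with no repeated bin, the joint density of the p-values is at most one. Two given records share a bin with probability $2/(N+1)$. Ville's inequality under the uniform law now gives the first claim.

For the second claim, shorten the horizon so that $T=o(N)$, and put $m=\lfloor T/2\rfloor$. Observe $m$ records without betting, and let $B$ be the set of visited bins. Since $|B|\le m$ and $\mathbb E|B|=Nm/(N+m-1)$, we have $|B|/m\to1$ in probability.

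For the next $m$ rounds, bet $(1+\mathbf 1_B)/(1+|B|/N)$. Each record lands in $B$ with conditional probability at least $2|B|/(N+2m)$. Binomial domination gives $\log M_{2m}\ge(2\log2-1+o_p(1))\,m^2/N$, which diverges. ∎

### 3.4 The price of never restarting

A *toll* $\tau$ replaces the alarm rule by $M_t\ge be^{\tau t}$. Define

$$R_1=\int h\log h,\qquad R_q=\frac1{q-1}\log\int h^q\quad(1<q\le2).$$

The laws of these variables depend only on $N$ and $q$. Let $\tau_{q,\delta}$ be the $(1-\delta)$-quantile of $R_q$, for $\delta\in(0,1)$.

**Theorem 3.6 (The critical toll; *derived*).**

**(i) Finite samples.** Let $1<q\le2$. With probability at least $1-\delta$, every monotone strategy satisfies

$$\mathbb P\big(\exists t:\ M_t\ge be^{\tau_{q,\delta}t}\ \big|\ \mathcal G\big)\le b^{-(1-1/q)}.$$

Moreover, $\tau_{2,\delta}\le(H_N-1)/(\delta(N+1))$, and $\tau_{q,\delta}\sim q\log N/(2N)$ for fixed $q$ and $\delta$.

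**(ii) Sharp constant.** Fix $b$ and let $\tau=\kappa\log N/N$. Then

$$\sup_{\text{monotone}}\mathbb P\big(\exists t:\ M_t\ge be^{\tau t}\big)\ \longrightarrow\ \begin{cases}1/b,&\kappa>1/2,\\ 1,&\kappa<1/2.\end{cases}$$

*Proof.* (i) Put $\gamma=1-1/q$. For a nonincreasing bet $f$, Lemma 3.2(i) and Hölder's inequality give

$$\int f^\gamma g\le\int f^\gamma h\le\Big(\int h^q\Big)^{1/q}=e^{\gamma R_q}.$$

Thus $(M_te^{-tR_q})^\gamma$ is a supermartingale given $\mathcal G$. For every $\mathcal G$-measurable $b'>0$,

$$\mathbb P\big(\exists t:\ M_t\ge b'e^{tR_q}\mid\mathcal G\big)\le(b')^{-\gamma}.\tag{4}$$

This proves the first claim. The bound on $\tau_{2,\delta}$ follows from $R_2\le\chi$ and Markov's inequality.

On $[0,\infty)$, the functions $x^q$ and $x\log x$ differ from their second-order Taylor polynomials at $1$ by at most a constant times $|x-1|^3$. Lemma 3.3(ii) and (iii) therefore give

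$$NR_q/\log N\to q/2\quad\text{in probability},\qquad1\le q\le2.\tag{5}$$

(ii) Suppose $\kappa>1/2$. Choose $q\in(1,2]$ and $\kappa'$ with $q/2<\kappa'<\kappa$, and put $T=\lceil N(\log N)^{-3/4}\rceil$. By (2), an alarm by time $T$ has probability at most $1/b+o(1)$.

By (5), $R_q\le\kappa'\log N/N$ with probability tending to one. On that event, an alarm after time $T$ implies the event in (4) with $b'=\exp\{(\kappa-\kappa')(\log N)^{1/4}\}$, which diverges. Both estimates are uniform over strategies. A single bet attains probability $e^{-\tau}/b$, so the limit is $1/b$.

Suppose $\kappa<1/2$, and use $f_t=h_{t-1}$. Almost surely $g_t\to g$, so $h_t\to h>0$. It follows that $t^{-1}\log M_t\to\int g\log h=R_1$. An alarm occurs whenever $R_1>\tau$, and by (5) this has probability tending to one. ∎

**Remark 3.7 (Bets in either direction).** Suppose each bet may be nonincreasing or nondecreasing, with the direction chosen from the past. This covers the linear bets $1+\eta_t(p-1/2)$. In the upper-bound proofs, let $h_t$ be the projection in the chosen direction, and let $R_q$ be the larger of its two directional values.

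The two projections have the same law up to reflection. Each error term is bounded by the sum of its two directional versions. Hence the limits in Theorems 3.4(ii) and 3.6(ii) are unchanged, and (2) holds with its right side doubled.

### 3.5 The power product

Now fix $f(p)=\varepsilon p^{\varepsilon-1}$ with $0<\varepsilon<1$, and let $M_t=\prod_{j\le t}f(p_j)$. Put

$$w_i=\int_{J_i}f,\qquad v_N=\sum_iw_i^2,\qquad a_\theta=1-\theta(1-\varepsilon),\qquad\mu_\theta=\int f^\theta=\frac{\varepsilon^\theta}{a_\theta}.$$

Let $\pi_N=\mathbb P(\exists t:M_t\ge b\mid\mathcal G)$ be the conditional probability of ever raising an alarm.

**Theorem 3.8 (Validity of the uncorrected product; *derived*).**

**(i) Finite samples, ties allowed.** Suppose $\theta\in(0,1]$ and $x>0$ satisfy

$$\mu_\theta+\sqrt{2xv_N}+xN^{-\varepsilon}\le1.\tag{6}$$

Then $\pi_N\le a_\theta b^{-\theta}$ with probability at least $1-e^{1-x}$.

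**(ii) Exact limit.** Fix $\varepsilon\in[1/2,1)$. Put $\omega_N^2=v_N-1/N$ and $I=\log\varepsilon+1/\varepsilon-1$. If $b=b_N$ satisfies $\omega_N\log b\to\ell\in[0,\infty]$, then

$$b\,\mathbb P(\exists t:\ M_t\ge b)\ \longrightarrow\ \varepsilon\exp\Big(\frac{\ell^2}{2I^2}\Big).$$

Ville's bound therefore holds for large $N$ if $\ell<I\sqrt{2\log(1/\varepsilon)}$ and fails if $\ell$ is larger. For $\varepsilon=1/2$ we have $\omega_N^2\sim(\log N)/(4N)$, so the transition is at

$$\log b\sim(1-\log2)\sqrt{8\log2}\,\sqrt{N/\log N}\approx0.72\sqrt{N/\log N}.$$

*Proof of (i).* Write $\phi=f^\theta$ and $G(u)=\int_0^ug$. For $a>0$ and $0<u\le1$, define

$$\Psi_a(u)=\frac{\phi(u)G(u)}a+\int_u^1\phi g .$$

*Step 1 (a crossing criterion).* For any $\theta>0$ with $a_\theta>0$,

$$\sup_u\Psi_a(u)\le1\ \Rightarrow\ \pi_N\le ab^{-\theta},\qquad\quad\inf_u\Psi_a(u)\ge1\ \Rightarrow\ \pi_N\ge ab^{-\theta}.\tag{7}$$

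To see this, let $Y_t=a(M_t/b)^\theta$ before the first alarm and $Y_t=1$ from that alarm on. Before the alarm, the next record triggers it exactly when $p_{t+1}\le u$, where $f(u)=b/M_t$. Given $\mathcal G$ and the past, $Y_{t+1}$ then has mean $Y_t\Psi_a(u)$.

In the first case of (7), $Y$ is a nonnegative supermartingale, which gives the bound. In the second case it is a bounded submartingale and so converges. The nondegenerate random walk $\log M_t$ has no finite limit, so $Y_t\to0$ when there is no alarm. Hence $\pi_N=\mathbb E[Y_\infty\mid\mathcal G]\ge Y_0$.

*Step 2 (reduction to a martingale).* Take $a=a_\theta$, so that $\phi(u)/a=u^{-1}\int_0^u\phi$. Then

$$\Psi_a'(u)=\Big(g(u)-\frac{G(u)}u\Big)\Big(\frac{\phi(u)}a-\phi(u)\Big).$$

The quantity $ug(u)-G(u)$ is constant on each bin and zero on the first. So the supremum of $\Psi_a$ equals $\Psi^\ast=\max_{1\le k\le N}\Psi_a(k/N)$.

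Without ties, exchangeability of $D$ gives $\Psi_a(k/N)=\mathbb E[\int\phi g\mid D_{k+1},\dots,D_N]$. This is a martingale as $k$ decreases. For $\lambda>0$, apply Doob's $L^r$ inequality to $e^{\lambda\Psi_a/r}$ and let $r\to\infty$. This gives $\mathbb Ee^{\lambda\Psi^\ast}\le e\,\mathbb Ee^{\lambda\int\phi g}$.

*Step 3 (concentration).* Put $c_i=\int_{J_i}\phi-\mu_\theta/N$, so that $\sum c_i=0$. Jensen's inequality gives $\int_{J_i}\phi\le N^{-1}(Nw_i)^\theta$. Since $Nw_1\ge1$ and $Nv_N\ge1$,

$$\max_ic_i\le w_1=N^{-\varepsilon},\qquad\sum_ic_i^2\le N^{-1}(Nv_N)^\theta\le v_N .$$

Write $D_i=E_i/\sum_jE_j$ with independent standard exponentials $E_i$. The sum is independent of $D$, so $\int\phi g-\mu_\theta=\mathbb E[\sum c_iE_i\mid D]$. For $0<\lambda<N^\varepsilon$, it follows that

$$\mathbb Ee^{\lambda(\Psi^\ast-\mu_\theta)}\le e\prod_i(1-\lambda c_i)^{-1}\le\exp\Big(1+\frac{\lambda^2v_N}{2(1-\lambda N^{-\varepsilon})}\Big).$$

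Because $\Psi^\ast$ is convex in $g$, Lemma 3.1 and Jensen's inequality extend this bound to tied scores. The Chernoff bound (Boucheron et al., 2013, Section 2.4) gives

$$\mathbb P\big(\Psi^\ast>\mu_\theta+\sqrt{2xv_N}+xN^{-\varepsilon}\big)\le e^{1-x}.$$

Conditions (6) and (7) complete the proof. ∎

## 4. Results for the Texas monitoring audit

Rafe and Das (2026) calibrate on 1,184,540 records from 2022–2023 and monitor the following 24 months with $\varepsilon=1/2$ and $b=100$. Three months trigger a review. They also plot $b=2400$, which would control the family-wise error at 1% if the product were a test martingale. The calculation below uses only these published settings and treats period lengths as fixed.

**Corollary 4.1 (Calibrated review triggers; *derived*).** Assume A1, allow ties, and let $\varepsilon=1/2$.

(i) If $n\ge590{,}000$ and $b=100$, a period of any length triggers with probability below $0.0089$. At least three of 24 periods trigger with probability below $0.0015$.

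(ii) If $n\ge1{,}184{,}540$ and $b=2400$, the probability of any trigger in 24 periods is below $0.0091$.

*Proof.* For $i\ge2$, Cauchy–Schwarz gives $(\sqrt i-\sqrt{i-1})^2\le\int_{i-1}^i dy/(4y)$. Hence $v_N\le(1+\tfrac14\log N)/N$, and this bound decreases in $N$. The table verifies (6), with all bounds rounded upward.

| Case | $\theta$ | $x$ | $\mu_\theta$ | $\sqrt{2xv_N}+x/\sqrt N$ | $a_\theta b^{-\theta}$ | $e^{1-x}$ |
|---|---|---|---|---|---|---|
| (i) | 0.9 | 10 | 0.9744 | 0.0252 | 0.00872 | 0.00013 |
| (ii) | 0.945 | 8 | 0.9848 | 0.0152 | 0.000338 | 0.00092 |

The periods are independent given $\mathcal G$. The three probabilities are therefore at most $0.00872+0.00013$, $\binom{24}3(0.00872)^3+0.00013$, and $24(0.000338)+0.00092$. ∎

The published trigger thus has a valid monthly false-alarm rate below 1%, and the plotted family-wise threshold is valid too. The observed count of three triggers is evidence against exchangeability, although it does not say what changed.

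The restart schedule would also protect adaptive rules. With tie-broken scores and a month of at most 50,000 records, (2) bounds the false-alarm probability of every monotone strategy by $0.023$ at $b=100$.

## 5. Discussion

The life of a frozen reference depends on how much of its error the bets can learn.

| Bets | Horizon over which Ville's bound survives asymptotically | Result |
|---|---|---|
| Unrestricted | $o(\sqrt n)$ | Proposition 3.5 |
| Monotone and adaptive | $o(n/\sqrt{\log n})$ | Theorem 3.4 |
| Monotone, with toll $\kappa(\log n)/n$ and $\kappa>1/2$ | Unlimited | Theorem 3.6 |
| Fixed power bet, fixed $b$ | Unlimited | Theorem 3.8 |

An unrestricted bettor can exploit the sizes of all $N$ gaps between calibration scores. A monotone bettor can exploit only the faces of their concave majorant, and there are about $\log N$ of those. A fixed bet learns nothing.

For stakes of constant size, the toll of order $(\log n)/n$ is nearly the square of the $n^{-1/2}$ penalty of Shaer et al. (2026). It also applies to unbounded bets. Their penalty keeps two advantages. It is cheaper for very small stakes, and it is valid conditionally on the reference at threshold $1/\alpha$. The conditional guarantee in Theorem 3.6(i) needs threshold $\alpha^{-q/(q-1)}$, and the guarantee at $1/\alpha$ in part (ii) is marginal and asymptotic.

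## 6. Conclusion

For RQ1, uncorrected monotone betting keeps its error rate in the limit exactly when the restart period is $o(n/\sqrt{\log n})$. For RQ2, the critical correction without restarts is $(\log n)/(2n)$ per record. For RQ3, the CHOIR product is valid as published.

The results have limits. They concern false alarms and do not address detection delay. Only Theorem 3.8(i) is proved for rule (1) with unbroken ties. The boundary case $\kappa=1/2$ and the exact power-product limit for $\varepsilon<1/2$ are not determined. The limits in Theorems 3.4 and 3.6 rely on $\log n$ being large, so the finite-sample bounds should be used in applications.

## Appendix A. Deferred proofs

### Proof of Lemma 3.3

(i) Let $B_k$ count the first $t$ records that fall in the first $k$ bins, and put $\rho=t/N$. Given $G_k=D_1+\dots+D_k\sim\mathrm{Beta}(k,N-k)$, the count $B_k$ is $\mathrm{Binomial}(t,G_k)$. The mean of $g_t-1$ over these bins is

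$$\frac{N(B_k-\rho k)}{k(N+t)},\qquad\text{with second moment}\qquad\frac{t(N-k)}{k(N+t)(N+1)}.\tag{8}$$

The corresponding mean of $g-1$ is $NG_k/k-1$, with second moment $(N-k)/(k(N+1))$. Apply Lemma 3.2(ii) and the identity $N^{-1}\sum_k(N-k)/k=H_N-1$.

(ii) Write $G_k=\Gamma_k/\Gamma_N$, where $\Gamma_k=E_1+\dots+E_k$. The variable $\Gamma_k-(k/N)\Gamma_N$ has mean zero, variance at most $k$, and fourth cumulant at most $6k$. Since $\Gamma_N$ is independent of $G_k$ and $\mathbb E\Gamma_N^4\ge N^4$,

$$\mathbb E(G_k-k/N)^4\le9k^2/N^4.$$

Hence $\mathbb E|NG_k/k-1|^3\le(9/k^2)^{3/4}$. This is summable, so Lemma 3.2(ii) gives the claim for $h$.

A $\mathrm{Binomial}(t,y)$ variable has fourth central moment at most $3t^2y^2+ty$, and $\mathbb EG_k^2\le2k^2/N^2$. For $\rho\le1$, splitting $B_k-\rho k$ at $tG_k$ gives

$$\mathbb E(B_k-\rho k)^4\le8\,(6\rho^2k^2+\rho k+9\rho^4k^2)\le128\rho k^2 .$$

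Now (8) and Lemma 3.2(ii) give the claim for $h_t$.

(iii) Write $z^\circ=z-\int z$. Then $\|\Pi z^\circ\|^2=\|\Pi z\|^2-(\int z)^2$. With $Z_i=E_i-1$, we have $g-1=NZ^\circ/\Gamma_N$. Lemma 3.2(iii) and $\Gamma_N/N\to1$ give the first claim.

For the second claim, let $\nu$ be independent of the urn and distributed as a sum of $N$ independent geometric variables on $\{0,1,\dots\}$ with mean $\rho$. The urn vector $C_m$ is uniform over the nonnegative integer vectors with total $m$. So is a vector of i.i.d. geometric variables conditioned on that total. Hence $C_\nu$ has i.i.d. geometric coordinates, with variance $\rho(1+\rho)$ and fourth central moment $O(\rho)$.

The relative variance in Lemma 3.2(iii) is then $O(1/H_N+1/(\rho H_N^2))$, which tends to zero. Therefore

$$N\|\Pi C_\nu^\circ\|^2/(\rho H_N)\to1\quad\text{in probability}.$$

Let $d=C_t-C_\nu$ and $m=|t-\nu|$. Given $\nu$, exchangeability of the urn draws shows that $d$ is, up to sign, a copy of $C_m$. The calculation in (i) is unaffected by a sign change, so

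$$N\,\mathbb E\big[\|\Pi(\pm d^\circ)\|^2\mid\nu\big]\le H_N\,m(N+m)/N^2.$$

Since $\mathbb Em^2\le2t$, the right side has mean $O(H_N\sqrt t/N)=o(\rho H_N)$. By subadditivity, $\|\Pi C_t^\circ\|$ and $\|\Pi C_\nu^\circ\|$ differ by at most $\|\Pi d^\circ\|+\|\Pi(-d^\circ)\|$.

Finally, $\chi_t=\|\Pi C_t^\circ\|^2/(1+\rho)^2$ and $\mathbb E\chi_t\sim\rho H_N/N$. Thus $\chi_t/\mathbb E\chi_t\to1$ in probability. The ratio is nonnegative with mean one, so it also converges in $L^1$. ∎

### Proof of Theorem 3.4(ii)

The case $c=0$ follows from (2). The case $c=\infty$ follows from the finite cases and monotonicity in $T$. Assume $0<c<\infty$, and put $\sigma=c/\sqrt2$ and $z_b=\Phi^{-1}(1/b)$.

*Step 1 (a central limit theorem).* Define

$$\xi_t=h_{t-1}(p_t)-1,\qquad X_t=\sum_{j\le t}\xi_j,\qquad A_t=\sum_{j\le t}\xi_j^2 .$$

By Lemma 3.2(i), the conditional mean of $\xi_{t+1}$ given the past p-values is $\chi_t$. Its conditional second moment is $\chi_t+\int(h_t-1)^3$. Its conditional absolute third moment is at most $\int|h_t-1|^3+\int(h_t-1)^4$.

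For each $\eta>0$, Lemma 3.3(iii) holds uniformly over $\eta T\le t<T$. The earlier terms contribute $O(\eta^2)$ to $\sum\mathbb E\chi_t$. Hence $\sum_{t<T}\chi_t\to\sigma^2$ in $L^1$.

Lemma 3.3(ii) gives $\sum_{t<T}\mathbb E\int(h_t-1)^4=O(T^2/N^2)\to0$. By Cauchy–Schwarz, $\sum\mathbb E\int|h_t-1|^3\to0$ and $\sum\mathbb E\chi_t^2\to0$ as well. It follows that

$$\sum_{t\le T}\mathbb E|\xi_t|^3\to0.\tag{9}$$

So the centered increments satisfy Lyapunov's condition, and their conditional variances sum to $\sigma^2+o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $X_T\Rightarrow\mathcal N(\sigma^2,\sigma^2)$.

For martingale differences, $\mathbb E|\sum d_t|^{3/2}\le2\sum\mathbb E|d_t|^{3/2}$ (von Bahr and Esseen, 1965). Applied to the centered $\xi_t^2$ together with (9), this gives $A_T\to\sigma^2$ in probability. Consequently

$$\log L_T=X_T-A_T/2+o_p(1)\ \Rightarrow\ \mathcal N(\sigma^2/2,\sigma^2).$$

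*Step 2 (upper bound).* By (3), for every real $k$ and every monotone strategy,

$$\mathbb P(\mathcal A)\le e^k/b+\mathbb E\big(1-e^k/L_T\big)_+ .$$

The last term does not depend on the strategy. It converges to

$$\Phi\Big(\frac\sigma2-\frac k\sigma\Big)-e^k\,\Phi\Big(-\frac\sigma2-\frac k\sigma\Big).$$

Choosing $k=-\sigma z_b-\sigma^2/2$ gives $\limsup V_N\le\Phi(z_b+\sigma)$.

*Step 3 (a matching strategy).* Fix $\eta\in(0,1)$. For $0\le a\le\sigma^2+\eta$, define

$$u(a,x)=\eta+b\,\Phi\Big(\frac{x-k_\eta}{\sqrt{\sigma^2+2\eta-a}}\Big),$$

where $k_\eta$ is chosen so that $u(0,0)=1$. This function solves $u_a+\tfrac12u_{xx}=0$, has bounded derivatives of every order, and has $u_x\ge0$. Use the bets

$$f_t=1+\lambda_t(h_{t-1}-1),\qquad\lambda_t=u_x(A_{t-1},X_{t-1})/M_{t-1},$$

but set $\lambda_t=0$ if $M_{t-1}<\eta/2$ or $A_{t-1}>\sigma^2+\eta$. The $\lambda_t$ are nonnegative and uniformly bounded, and $h_{t-1}-1\ge-T/N\to0$. For large $N$, each $f_t$ is therefore a nonincreasing density.

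On $\{A_T\le\sigma^2+\eta\}$, Taylor's theorem and the heat equation give

$$\big|u(A_t,X_t)-u(A_{t-1},X_{t-1})-u_x(A_{t-1},X_{t-1})\,\xi_t\big|\le K|\xi_t|^3,$$

with $K$ independent of $N$. By Step 1, with probability tending to one this event occurs and $K\sum|\xi_t|^3\le\eta/2$. Since $u\ge\eta$, induction then shows that the strategy never stops betting and that $|M_t-u(A_t,X_t)|\le\eta/2$ for all $t\le T$. On this event, $M_T\ge b$ whenever

$$X_T\ge k_\eta+\sqrt{\sigma^2+2\eta-A_T}\ \Phi^{-1}\Big(1-\frac\eta{2b}\Big).$$

Let $N\to\infty$ and then $\eta\to0$. The right side tends to $-\sigma z_b$, so $\liminf V_N\ge\Phi(z_b+\sigma)$. ∎

### Proof of Theorem 3.8(ii)

For $\varepsilon>1/2$, we have $N\omega_N^2\to(1-\varepsilon)^2/(2\varepsilon-1)$. For $\varepsilon=1/2$, we have $N\omega_N^2\sim\tfrac14\log N$. In both cases $v_N=O(\omega_N^2)$, $N^{-\varepsilon}=o(\omega_N)$ and $\omega_N\log N\to0$. The exponential representation of $D$ and Lindeberg's theorem give

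$$Z_N:=\Big(\int fg-1\Big)\Big/\omega_N\ \Rightarrow\ \mathcal N(0,1).$$

*Step 1 (the random exponent).* Fix $z\in\mathbb R$, and put $\theta=1-z\omega_N/I$ and $\phi=f^\theta$. The derivative of $\mu_\theta$ at $1$ is $I$, so $\mu_\theta=1-z\omega_N+o(\omega_N)$.

For large $N$, $|\phi-f|\le|1-\theta|\,\Xi$ for a fixed integrable function $\Xi$. The centered variable $\int(\phi-f)(g-1)$ therefore has variance at most $(1-\theta)^2\sum_i(\int_{J_i}\Xi)^2=o(\omega_N^2)$. Hence

$$\int\phi g=1+\omega_N\big(Z_N-z+o_p(1)\big).\tag{10}$$

*Step 2 (the overshoot).* Fix $a>0$, and write $\Psi_a(u)=\int\phi g+\Delta(u)$. Integration by parts gives

$$\Delta(u)=\Big(\frac1a-1\Big)\phi(u)G(u)-(1-a_\theta)\int_0^u\frac{G(p)}p\,\phi(p)\,dp .$$

Let $m=\log\log N$. The strong law for the $E_i$ gives

$$\sup_p\frac{G(p)}p=O_p(1),\qquad\sup_{p\ge\sqrt m/N}\Big|\frac{G(p)}p-1\Big|=o_p(1).$$

If $u\ge m/N$, the range $p<\sqrt m/N$ carries at most a fraction $m^{-a_\theta/2}$ of $\int_0^u\phi=u\phi(u)/a_\theta$. Uniformly over such $u$,

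$$\Delta(u)=u\phi(u)\big(1/a-1/\varepsilon+o_p(1)\big).$$

Uniformly over $u<m/N$, we have $|\Delta(u)|=O_p((m/N)^{a_\theta})=o_p(\omega_N)$.

Fix $\eta\in(0,1)$ and apply (7) and (10) with $a=\varepsilon(1\pm\eta)$. Outside an event of vanishing probability,

$$Z_N\le z-\eta\ \Rightarrow\ b\pi_N\le\varepsilon(1+\eta)\,b^{z\omega_N/I},$$
$$Z_N\ge z+\eta\ \Rightarrow\ b\pi_N\ge\varepsilon(1-\eta)\,b^{z\omega_N/I}.$$

If $\ell=\infty$, the second implication with $z=1$ gives $\mathbb E[b\pi_N]\to\infty$. If $\ell<\infty$, use a fine finite grid of values of $z$ and tightness of $Z_N$. This gives $b\pi_N-\varepsilon e^{\ell Z_N/I}\to0$ in probability.

*Step 3 (uniform integrability).* Let $\ell<\infty$. By convexity, $1-\mu_\theta\ge c_0(1-\theta)$ for $\theta\in[1/2,1]$, where $c_0=2(1-\mu_{1/2})>0$. For $x>0$, put $y=(\sqrt{2xv_N}+xN^{-\varepsilon})/c_0$.

If $y\le1/2$, part (i) with $\theta=1-y$ gives $b\pi_N\le b^y$ with probability at least $1-e^{1-x}$. If $y>1/2$, then $b\pi_N\le b\le b^{2y}$ always. In both cases,

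$$\mathbb P\big(\log(b\pi_N)>2y\log b\big)\le e^{1-x}.$$

Here $2y\log b=O(1)\sqrt x+o(1)\,x$, with coefficients that do not depend on $x$. So $\mathbb E(b\pi_N)^2$ is bounded for large $N$. It follows that $\mathbb E[b\pi_N]\to\varepsilon\exp(\ell^2/(2I^2))$. ∎

## References

Abramson, J., Pitman, J., 2011. Concave majorants of random walks and related Poisson processes. arXiv:1011.3262.

Arnold, S., Henzi, A., Ziegel, J.F., 2023. Sequentially valid tests for forecast calibration. *Annals of Applied Statistics* 17.

Asmussen, S., Albrecher, H., 2010. *Ruin Probabilities*, 2nd ed. World Scientific.

Bates, S., Candès, E., Lei, L., Romano, Y., Sesia, M., 2023. Testing for outliers with conformal p-values. *Annals of Statistics* 51.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Föllmer, H., Leukert, P., 1999. Quantile hedging. *Finance and Stochastics* 3.

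Gazin, U., Blanchard, G., Roquain, E., 2024. Transductive conformal inference with adaptive scores. arXiv:2310.18108.

Goldie, C.M., 1989. Records, permutations and greatest convex minorants. *Mathematical Proceedings of the Cambridge Philosophical Society* 106.

Groeneboom, P., Pyke, R., 1983. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Annals of Probability* 11.

Hall, P., Heyde, C.C., 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Larsson, M., Ramdas, A., Ruf, J., 2025. The numeraire e-variable and reverse information projection. *Annals of Statistics* 53.

Liu, T., Prinster, D., Orabona, F., 2026. Monitoring for shifts at unknown times: parameter-free conditional conformal martingales. arXiv:2610.17343.

Rafe, A., Das, S., 2026. CHOIR: heterogeneity-aware conformal prediction for crash injury severity across driver safety strata. arXiv:2609.11592.

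Shaer, S., Bar, Y., Prinster, D., Romano, Y., 2026. Testing for distribution shifts with conditional conformal test martingales. arXiv:2602.13848.

Shafer, G., Vovk, V., 2001. *Probability and Finance: It's Only a Game!* Wiley.

Soloff, J.A., Guntuboyina, A., Pitman, J., 2019. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics* 13.

Spitzer, F., 1956. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82.

von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Vovk, V., Nouretdinov, I., Gammerman, A., 2003. Testing exchangeability on-line. *Proceedings of ICML*.
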